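# Overlapping Classes Force Distortions in High-Dimensional Guided Diffusion at Almost Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field calculations on random Gaussian mixtures predict that classifier-free guidance (CFG) distorts the conditional distribution in high dimension only when there are exponentially many classes. They also suggest that class overlap is the cause. We prove a distribution-free form of this principle for the stochastic sampler with an exact conditional score, assuming only second-moment bounds on the data and the denoisers.

For any data, any unconditional network and any constant nonzero guidance level, the squared Wasserstein distortion is of the order of the dimension $d$ at almost every noise level where the classes overlap. Overlap means that the label lowers the denoising error per coordinate by a constant. If the data contain a fixed amount of Gaussian noise and the label carries order $d$ nats, weak guidance on a suitable interval distorts the final sample even when the classes are separated. For bounded signals, exact scores and Lipschitz conditional denoisers, the worst output distortion over bounded nonnegative schedules vanishes if and only if the label carries $o(d)$ nats.

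In the random mixture, an $N$-bit unconditional network distorts at almost every noise level once the number of classes is much larger than $N/d$. For equal-variance Gaussian mixtures with arbitrary centroids and exact scores, we compute the mean overshoot and variance shrinkage of weak guidance from the mutual information curve, with a dimension-free error.

## 1 Introduction

Classifier-free guidance [1] extrapolates the conditional score of a diffusion model away from the unconditional one. It improves agreement with the prompt, but it no longer samples the conditional distribution. Whether this error matters in high dimension is less clear. Pavasovic et al. [2] find that it disappears for two well-separated Gaussians. Ventura, Achilli, Ambrogioni and Lucibello [3] find that it survives for exponentially many random Gaussian classes, and for jointly Gaussian data and labels. They propose that distortions come from overlap between classes, and leave general data distributions open.

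A general lower bound faces two difficulties. Guidance moves the trajectory into regions of exponentially small probability, where the scores may differ completely from their typical values. In addition, exact scores have no dimension-free Lipschitz constant near a speciation transition. We handle both difficulties by convexity and information inequalities, without solving the dynamics.

### 1.1 Related Works

**Solvable data models.** Guided distributions have been described for Gaussians, Gaussian mixtures and one-dimensional examples [4, 5, 6]. The high-dimensional analyses [2, 3] build on the speciation picture of [7]. The treatment of exponentially many classes in [3] is heuristic and assumes independent Gaussian centroids.

**General data.** Li and Jiao [8] show that guidance lowers the mean reciprocal classifier probability. Jiang and Ma [9] give a path-integral formula for the law of the deterministic sampler. Xu et al. [10] bound the effect of guidance from above by the conditional information, and give a covariance formula for the derivative of feature spread in the guidance level. Metzer et al. [11] use information-estimation identities for CFG, and bound the relative entropy cost from below in terms of the alignment gained. To our knowledge, no earlier result shows that CFG must produce a distortion of order $d$ on general data.

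**Learned networks and schedules.** Karras et al. [12] argue that CFG acts partly because the unconditional network has the harder task. Section 3.4 quantifies one form of this idea. Interval guidance is due to [13], and the negative guidance window to [3].

### 1.2 Our contributions

All results concern the stochastic sampler with an exact conditional score, at positive noise, under the moment bounds (H) of Section 2.

(i) For arbitrary data and an arbitrary unconditional network, we prove that overlap forces distortion at almost every guided noise level. In the high-dimensional limit there are at most countably many exceptions (Result 1).

(ii) We prove that extensive class information allows weak interval guidance to distort the final sample (Result 2). With exact scores and Lipschitz conditional denoisers, a converse holds (Result 3).

(iii) In the model of [3], we show that an $N$-bit unconditional network moves the threshold on the number of classes to $N/d$, when this is sub-exponential (Result 4).

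(iv) For equal-variance mixtures with arbitrary centroids and exact scores, we derive the first-order distortions and justify a weak negative window (Result 5). For constant positive guidance, we remove the exceptional noise levels inside the overlapping regime (Result 6).

## 2 Generative Diffusion and Classifier-free Guidance (CFG)

Let a label $c$ and a signal $X\in\mathbb R^d$ have an arbitrary joint law. The data are $x_0=X+\sigma\zeta$ with $\sigma>0$. Throughout, $\zeta$ denotes an independent standard Gaussian vector. One may equally regard $X$ as the data and $\sigma$ as the noise level at which sampling stops. Equal-variance Gaussian mixtures are the case $X=c$.

We describe variance-exploding diffusion by its signal-to-noise ratio $s=1/(\sigma^2+t)$, as in [14]. Sampling runs from $s=0$ to $S=1/\sigma^2$. The rescaled noisy sample $s\,x_t$ is
$$Y_s=sX+B_s,$$
with $B$ a Brownian motion. The conditional denoiser is $a_s(y)=\mathbb E[X\mid Y_s=y,c]$. By Tweedie's formula, the CFG backward SDE becomes
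$$dZ_s=\big[(1+w(s))\,a_s(Z_s)-w(s)\,b_s(Z_s)\big]ds+dW_s,\qquad Z_0=0, \tag{1}$$
and the generated sample is $\sigma^2Z_S$. We allow any weak solution. For $w=0$, the process $Z$ has the law of $Y$ ([14] and [15, Prop. 5.3.10]).

The unconditional network $b_s(y)=b_s(y;\Theta)$ is any measurable function of $(s,y)$ and of its weights $\Theta$. It does not otherwise see the label. Except in Section 3.4, the reader may take $\Theta$ constant. If $\Theta$ is random, we append it to the label, so that $\Theta$ is a function of $c$. The exact unconditional denoiser is $m_s(y)=\mathbb E[X\mid Y_s=y,\Theta]$, and *exact scores* means $b=m$.

For random vectors, write $\langle U,V\rangle=\mathbb E[U\cdot V]/d$ and $\|U\|^2=\langle U,U\rangle$. Our standing assumption is that, for some $K\ge1$ and all $s\le S$,
$$S,\quad |w(s)|,\quad \|X\|,\quad \|a_s(Z_s)\|,\quad \|b_s(Z_s)\|\ \le K. \tag{H}$$
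The last three bounds hold automatically if the signal and the network outputs lie in the ball of radius $K\sqrt d$. Unless stated otherwise, constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $K$.

## 3 Generative distortions in CFG

We measure distortion by the class-averaged Wasserstein distance per coordinate,
$$\Delta(s)^2=\frac1d\,\mathbb E\,\mathcal W_2^2\big(\mathrm{Law}(Z_s\mid c),\mathrm{Law}(Y_s\mid c)\big).$$
The output has distortion $\sigma^2\Delta(S)$. Likewise, $\Delta(s)/s$ is the output distortion when the data have noise variance $1/s$.

Two quantities describe the classes. Set
$$h_s=a_s(Y_s)-m_s(Y_s),\qquad A(s)=\|a_s(Y_s)\|^2,\qquad G(s)=\|m_s(Y_s)\|^2.$$
The functions $A$ and $G$ are nondecreasing on $(0,\infty)$ and bounded by $K^2$. The *overlap* and the *class information* are
$$J(s)=\|h_s\|^2=A(s)-G(s),\qquad I(s)=\frac1d\,\mathrm I(c;Y_s\mid\Theta)=\frac12\int_0^sJ.$$
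Here $\mathrm I$ is mutual information, and the last equality is the I-MMSE relation [16]. The overlap is the denoising error per coordinate that the label saves. It vanishes when the noisy sample already determines the class.

### 3.1 Overlapping Classes, Any Guidance Level

Suppose that the guided law is correct at some time $s$. Guidance then pushes it along $h_s$. A network that does not see the label cannot cancel this push, because $h_s$ has mean zero given the noisy sample. Appendices A and B show that the argument survives when the guided law is only approximately correct, however irregular the denoisers are.

**Result 1 (Overlap implies distortion).** *Assume (H).*

*(a) If $w$ changes sign at most $K$ times, then for every $\varepsilon\in(0,1]$,*
$$\int_0^S\mathbf 1\{\Delta(s)\le\varepsilon\}\,|w(s)|\,J(s)\,ds\lesssim\varepsilon^{1/7}.$$
*In particular, $\max_{s\le S}\Delta(s)\gtrsim(|w|\,I(S))^7$ for constant $w$.*

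*(b) Take a sequence of models with the same $K$, $S$ and piecewise continuous schedule $w$. Suppose that $A$, $G$ and $\Delta$ converge pointwise, as they always do along a subsequence, and use the same letters for the limits. Then $\Delta(s)>0$ for all but countably many $s$ with $w(s)J(s)\ne0$. Moreover, if $0<s<S$, $\Delta(s)=0$, and $A,G,w$ are continuous at $s$, then*
$$\liminf_{\eta\downarrow0}\frac{\Delta(s+\eta)}{\eta}\ge|w(s)|\sqrt{J(s)}. \tag{2}$$

Exceptional levels do occur. Take $X=c\sim\mathcal N(0,I_d)$ with exact scores, so that $b_s(y)=y/(1+s)$ and $J(s)=1/(1+s)$. Write $w=-(1+s)z'/z$ with $z(0)=1$. Given $c$, the solution of (1) is Gaussian, with mean $(1+s-z(s))c$ and variance $z(s)^2\int_0^sz^{-2}$. For
$$z(s)^{-2}=1+\tfrac12\sin(2\pi s/s_1),\qquad s_1<S,$$
we get $\Delta(s_1)=0$ although $w(s_1)J(s_1)\neq0$. Differentiating the mean and variance at $s_1$ gives equality in (2).

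### 3.2 Separated Classes, Weak Guidance

If the classes separate before sampling ends, the remaining dynamics might repair the distortion. The next result rules this out for weak interval guidance. Its proof, in Appendix C, uses a dimension-free backward uniqueness estimate.

**Result 2 (Distortions reach the final sample).** *For all $K\geq1$ and $\beta>0$ there are $w_0,\kappa_0>0$ with the following property. Every data model with $\|X\|,S\le K$ and $I(S)\ge\beta$ has an interval in $(0,S)$ such that, if $w$ equals a constant $\bar w\in[-w_0,w_0]$ there and vanishes elsewhere, then*
$$\Delta(S)\ge\kappa_0\bar w^2$$
*for every unconditional network satisfying (H).*

### 3.3 Sub-extensive class information

For the converse we assume that $a_s$ is $L$-Lipschitz for every $s$ and $c$. This holds if each law of $X$ given $c$ is a point mass, a Gaussian with covariance at most $L$, or $1/L$-strongly log-concave. The number and arrangement of the classes remain arbitrary. The proof is in Appendix D.

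**Result 3 (Information dichotomy).** *With exact scores, $L$-Lipschitz conditional denoisers and $0\le w\le K$,*
$$\Delta(S)\le Ke^{(1+K)LS}\sqrt{2S\,I(S)}.$$
*Consequently, for a sequence of such models with $\sigma,K,L$ fixed and $|X|\le K\sqrt d$,*
$$\sup_{0\le w(\cdot)\le1}\Delta(S)\to0\quad\Longleftrightarrow\quad I(S)\to0.$$

With $M$ classes we have $I(S)\le(\log M)/d$, so sub-exponentially many classes give no distortion here. Exponentially many need not give any either. Centroids on a segment of length $\sqrt d$ have $I(S)=O(\log d/d)$, whatever their number.

### 3.4 Finite Networks, Polynomially Many Classes

Consider the model of [3]: $X$ is chosen uniformly from $M$ independent $\mathcal N(0,I_d)$ centroids. The conditional branch receives the centroid as its prompt embedding, so $a_s=X$. The unconditional branch must instead store the table of centroids. Let its weights $\Theta\in\{0,1\}^N$ be any function of that table, possibly randomized. The label is $c=(X,\Theta)$, and $\Delta$ includes an average over the table. The proof is in Appendix D.

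**Result 4 (Network size sets the threshold).**

*(a) For any $N$-bit network satisfying (H), any constant $w\ne0$ and any $\varepsilon\in(0,1]$,*
$$\mathrm{Leb}\{s\le S:\Delta(s)\le\varepsilon\}\lesssim\frac{\varepsilon^{1/7}}{|w|}+\frac N{Md}.$$
*Also $I(S)\ge\frac12\log(1+S)-N/(Md)$, so Result 2 applies at every fixed $\sigma$ when $N=o(Md)$.*

*(b) If $N/(Md)\to\infty$ and $\log M=o(d)$, there is an $N$-bit network for which $\max_{s\le S}\Delta(s)\to0$, uniformly over schedules $0\le w\le K$.*

For networks of polynomial size, polynomially many classes therefore suffice to produce distortions.

## 4 Evaluating CFG strategies

In this section $X=c$ has an arbitrary law, $\Theta$ is constant, and the scores are exact. We use the class averages of the two estimators of [3]:
$$\delta_\mu=\langle c,\sigma^2Z_S-c\rangle,\qquad \delta_{\sigma^2}=\frac{\mathbb E\operatorname{tr}\operatorname{Cov}(\sigma^2Z_S\mid c)}{d\sigma^2}-1.$$
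The proofs are in Appendix E.

### 4.1 The information curve determines weak distortions

To first order, the arrangement of the centroids enters only through the curve $I$.

**Result 5 (Overshoot and shrinkage).** *Assume (H) and $|w|\le\varepsilon\le1$. Then*
$$\delta_\mu=2\sigma^2\int_0^Sw(s)\,dI(s)+O(\sigma^2\varepsilon^{3/2}),$$
$$\delta_{\sigma^2}=-4\sigma^2\int_0^Ss\,w(s)\,dI(s)+O(\sigma^2\varepsilon^{3/2}).$$

For constant $w$, the overshoot is thus $2w\sigma^2$ times the class information. Gaussian centroids give $w\sigma^2\log(1+\sigma^{-2})$, the first-order term of the continuous-class formula in [3].

Result 5 also yields a negative window for every such mixture with $I(S)\ge\beta$. Let $\bar s$ and $v$ be the mean and variance of the probability measure $dI/I(S)$ on $[0,S]$. Its density is at most $K^2/(2\beta)$, so $v\ge\beta^2/(3K^4)$. Take
$$w(s)=\kappa\Big(\bar s+\frac v{2\bar s}-s\Big),\qquad\kappa>0,$$
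which is positive early and negative late. The first-order terms are
$$\delta_\mu\simeq\kappa\sigma^2I(S)\,v/\bar s,\qquad\delta_{\sigma^2}\simeq2\kappa\sigma^2I(S)\,v.$$
Both estimators are therefore positive for all $\kappa$ below a threshold depending only on $K$ and $\beta$.

### 4.2 Positive guidance of any strength

For these mixtures, variance lost under positive guidance is never regained. This excludes cancellations like the one in Section 3.1.

**Result 6 (No exceptional levels).** *Assume (H), $S\ge1/K$ and constant $w>0$. If $J((1+\beta)S)\ge\beta$ for some $\beta\in(0,1]$, then $\Delta(S)\gtrsim w\beta^5$.*

## 5 Conclusions

Under moment bounds alone, class overlap forces distortion at almost every guided noise level, whatever the data and the unconditional network. The relevant count is the class information that the network's weights do not already contain. Exponentially many random classes are one way to make it extensive. Exceeding the network's memory is another.

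**Limitations & Future Work.** We do not treat deterministic samplers, learned conditional scores or $\sigma=0$. The exponents are not optimized, and the constants in Result 2 are very small. For strong guidance and separated classes, we prove distortion along the trajectory but not at the output. For general data, we do not know whether constant guidance with exact scores can have exceptional noise levels.

## References

[1] J. Ho, T. Salimans. Classifier-free diffusion guidance. arXiv:2207.12598.

[2] K. Lehman Pavasovic, J. Verbeek, G. Biroli, M. Mézard. Classifier-free guidance: from high-dimensional analysis to generalized guidance forms. arXiv:2502.07849.

[3] E. Ventura, B. Achilli, L. Ambrogioni, C. Lucibello. Emergence of distortions in high-dimensional guided diffusion models. arXiv:2602.00716.

[4] Y. Wu, M. Chen, Z. Li, M. Wang, Y. Wei. Theoretical insights for diffusion guidance: a case study for Gaussian mixture models. ICML 2024.

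[5] M. Chidambaram, K. Gatmiry, S. Chen, H. Lee, J. Lu. What does guidance do? A fine-grained analysis in a simple setting. NeurIPS 2024.

[6] A. Bradley, P. Nakkiran. Classifier-free guidance is a predictor-corrector. arXiv:2408.09000.

[7] G. Biroli, T. Bonnaire, V. de Bortoli, M. Mézard. Dynamical regimes of diffusion models. arXiv:2402.18491.

[8] G. Li, Y. Jiao. Provable efficiency of guidance in diffusion models for general data distribution. ICML 2025.

[9] E. Jiang, Z. Ma. Analytic distribution of classifier-free guidance for schedule design. arXiv:2607.19725.

[10] Y. Xu et al. Classifier-free guidance by direct conditional denoising regression and its guidance scale. arXiv:2612.34374.

[11] G. Metzer, A. Elad, D. Cohen-Or, R. Giryes. Perception–alignment tradeoff in CFG based sampling. arXiv:2611.39906.

[12] T. Karras et al. Guiding a diffusion model with a bad version of itself. NeurIPS 2024.

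[13] T. Kynkäänniemi et al. Applying guidance in a limited interval improves sample and distribution quality in diffusion models. NeurIPS 2024.

[14] A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.

[15] I. Karatzas, S. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 1991.

[16] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory 51, 2005.

[17] J. Lehec. Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Statist. 49, 2013.

[18] M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. 6, 1996.

[19] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

[20] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. France 93, 1965.

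[21] Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. IEEE Trans. Inf. Theory 62, 2016.

# Appendices

## A Denoisers near typical samples

Write $\gamma_s=\mathcal N(0,sI_d)$. We use the following standard facts.

- **(T1)** [16] For side information $U$ independent of the noise, $\frac d{ds}\mathrm I(X;Y_s\mid U)=\frac12\mathbb E|X-\mathbb E[X\mid Y_s,U]|^2$, and the right side is nonincreasing.
- **(T2)** [17] For an adapted drift $u$, the law of $W+\int u$ has relative entropy at most $\frac12\mathbb E\int|u|^2$ with respect to Wiener measure.
- **(T3)** [18] $\mathcal W_2^2(\mu,\gamma_s)\le2s\,\mathrm{KL}(\mu\|\gamma_s)$.
- **(T4)** [19, Thm. 8.3.1] A weakly continuous solution $\mu_\theta$ of the continuity equation with velocity $v_\theta$ has $\mathcal W_2$-speed at most $\|v_\theta\|_{L^2(\mu_\theta)}$, provided this norm is integrable in $\theta$.
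- **(T5)** [20] For finite convex $\Psi$, the envelope $\Psi^\tau(y)=\min_z\{\Psi(z)+|y-z|^2/2\tau\}$ is convex with $1/\tau$-Lipschitz gradient. The minimizer is $y-\tau\nabla\Psi^\tau(y)$.

Let $U$ be either $c$ or $\Theta$, and set
$$\Psi_s(y)=\log\mathbb E\big[e^{y\cdot X-s|X|^2/2}\mid U\big],\qquad D_s=\nabla\Psi_s,\qquad P(s)=\|D_s(Y_s)\|^2.$$
Thus $(D,P)$ is $(a,A)$ or $(m,G)$. The function $\Psi_s$ is convex, and $e^{\Psi_s}$ is the density of $Y_s$ given $U$ with respect to $\gamma_s$. It lies between $y\cdot\mathbb E[X|U]-\frac s2\mathbb E[|X|^2|U]$ and $|y|^2/2s$, so the expectations below are finite. By (T1),
$$F(s):=\frac1d\,\mathbb E\Psi_s(Y_s)=\frac12\int_0^sP.$$

Nonnegativity of relative entropy gives, for square-integrable $V$,
$$\mathbb E\Psi_s(V)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(V\mid U)\,\|\,\gamma_s\big), \tag{A.1}$$
with equality for $V=Y_s$. In particular, by scaling,
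$$\mathbb E\Psi_s(\theta X+B_s)\le d\,F(\theta^2/s). \tag{A.2}$$
Applying convexity first at $v$ and then at $y$ gives
$$u\cdot D_s(v)\le\Psi_s(y+u)-\Psi_s(y)+(D_s(v)-D_s(y))\cdot(v-y). \tag{A.3}$$

### A.1 A smooth test function

For $s\le S$ and $0<\tau\le\min(1,s/4)$, define
$$\omega(s)=(A+G)(s+\tau)-(A+G)(s-2\tau)+\tau/s.$$
Note that $\tau\lesssim\omega(s)\lesssim1$.

**Lemma 1.** *There is a smooth $f=f(\cdot\,;c)$ whose gradient $\xi$ is $1/\tau$-Lipschitz, whose Laplacian $\operatorname{div}\xi$ is $\tau^{-5/2}\sqrt d$-Lipschitz, and which satisfies $\|\xi(Y_s)-h_s\|\lesssim\sqrt{\omega(s)}$.*

*Proof.* Put $g_U=\nabla\Psi_s^\tau$. By (T5) and convexity,
$$\Psi_s^\tau\ge\Psi_s-\tfrac\tau2|D_s|^2+\tfrac\tau2|D_s-g_U|^2.$$

The curve $\theta\mapsto\mathrm{Law}(\theta X+B_s\mid U)$ has velocity $\mathbb E[X\mid\theta X+B_s,U]$. For $0<\theta\le s$, the squared norm of this vector is $P(\theta^2/s)\le P(s)$. By (T4), we can couple $Y_s$, conditionally on $U$, with a copy $Y'$ of $(s-\tau)X+B_s$ so that $\|Y_s-Y'\|^2\le\tau^2P(s)$. Using $z=Y'$ in the envelope and then (A.2),
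$$\tfrac1d\mathbb E\Psi_s^\tau(Y_s)\le F\big((s-\tau)^2/s\big)+\tfrac\tau2P(s)\le F(s)-\Big(\tau-\frac{\tau^2}{2s}\Big)P(s-2\tau)+\tfrac\tau2P(s).$$
Comparing the two bounds yields
$$\|D_s(Y_s)-g_U(Y_s)\|^2\le2[P(s)-P(s-2\tau)]+\tau P(s)/s\lesssim\omega(s).$$

The field $g=g_c-g_\Theta$ is $1/\tau$-Lipschitz, since both Jacobians are symmetric with spectrum in $[0,1/\tau]$. Let $f$ be the difference of the two envelopes, convolved with $\gamma_{\tau^3}$. Then $|\xi-g|\le\sqrt{\tau d}$, and
$$\operatorname{div}\xi(y)=\tau^{-3/2}\,\mathbb E_\zeta\big[\zeta\cdot g(y+\tau^{3/2}\zeta)\big].$$
The three claims follow. ∎

### A.2 Stability against smooth test fields

**Lemma 2.** *Let $r\le S$ and $L\ge r^{-1/2}$. Let $\xi(\cdot\,;c)$ be a smooth $L$-Lipschitz gradient field with $\|\xi(Y_r)\|\lesssim1$. If $\|V-Y_r\|\le\varepsilon$ and $\|a_r(V)\|\le K$, then*
$$|\langle\xi(Y_r),a_r(V)-a_r(Y_r)\rangle|\lesssim L\sqrt\varepsilon.$$

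*Proof.* We may assume $0<\varepsilon\le1$. Put $\kappa=\sqrt\varepsilon/(2L)$. The map $y\mapsto y+\kappa\xi(y)$ is a diffeomorphism, and
$$\log\det(I_d+\kappa\nabla\xi)\ge\kappa\operatorname{div}\xi-\kappa^2L^2d.$$
Changing variables in (A.1), with $U=c$, gives
$$\mathbb E\Psi_r(Y_r+\kappa\xi(Y_r))-\mathbb E\Psi_r(Y_r)\le\kappa\,\mathbb E\big[\xi(Y_r)\cdot Y_r/r-\operatorname{div}\xi(Y_r)\big]+O(\kappa^2L^2d).$$
By Gaussian integration by parts, the expectation on the right equals $d\langle\xi(Y_r),X\rangle=d\langle\xi(Y_r),a_r(Y_r)\rangle$. Now (A.3), with $u=\kappa\xi(Y_r)$, gives
$$\langle\xi(Y_r),a_r(V)-a_r(Y_r)\rangle\lesssim\kappa L^2+\varepsilon/\kappa\lesssim L\sqrt\varepsilon.$$
Repeat with $-\xi$. ∎

### A.3 Little side information cannot predict $h_s$

**Lemma 3.** *Suppose $V$ is independent of $X$ given $(c,Y_s)$, and $\mathrm I(c;V\mid Y_s,\Theta)\le\iota d$. Then every function $b$ of $(V,\Theta)$ satisfies*
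$$|\langle h_s,b\rangle|\le\|b\|\,\big(G(s+\tau)-G(s)+2\iota/\tau\big)^{1/2}.$$

*Proof.* Write $m=m_s(Y_s)$ and $\hat m=\mathbb E[X\mid Y_s,V,\Theta]$. Conditional independence gives $\langle h_s,b\rangle=\langle X-m,b\rangle=\langle\hat m-m,b\rangle$.

Let $Y'=\tau X+\sqrt\tau\zeta$ be a further observation. By (T1), the chain rule and data processing,
$$\begin{aligned}
\tfrac\tau2\big(\|X\|^2-G(s+\tau)\big)&\le\tfrac1d\mathrm I(X;Y'\mid Y_s,\Theta)\\
&\le\iota+\tfrac1d\mathrm I(X;Y'\mid Y_s,V,\Theta)\le\iota+\tfrac\tau2\|X-\hat m\|^2.
\end{aligned}$$
Substitute $\|X-\hat m\|^2=\|X\|^2-G(s)-\|\hat m-m\|^2$ and apply Cauchy–Schwarz. ∎

## B Emergence of distortions

### B.1 The local estimate

Fix $0<s<s'\le S$ and parameters satisfying
$$\tau\le\min(1,s/4),\qquad s'-s\le\eta\le\tau^3,\qquad\Delta(s)\le\eta.$$
Take $f$ and $\xi$ from Lemma 1 and write $\omega=\omega(s)$. Set
$$T(r)=\tfrac1d\big[\mathbb Ef(Z_r)-\mathbb Ef(Y_r)\big].$$
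Itô's formula gives $T'=w\Gamma+R$, where
$$\Gamma(r)=\langle\xi(Z_r),a_r(Z_r)-b_r(Z_r)\rangle,$$
$$R(r)=\langle\xi(Z_r),a_r(Z_r)\rangle-\langle\xi(Y_r),a_r(Y_r)\rangle+\tfrac1{2d}\mathbb E\big[\operatorname{div}\xi(Z_r)-\operatorname{div}\xi(Y_r)\big].$$

**Coupling.** Using fresh randomness, draw $Y_s$ given $(c,Z_s)$ from an optimal coupling. Then draw $X$ from its posterior given $(c,Y_s)$. For $r\in[s,s']$, put
$$Y_r=Y_s+(r-s)X+W_r-W_s.$$
The triple $(c,X,Y_r)$ has the correct law. By (H), $\|Z_r-Y_r\|\lesssim\eta$ and $\|Y_r-Y_s\|\lesssim\sqrt\eta$. Hence
$$\|\xi(Z_r)-h_s\|+\|\xi(Y_r)-h_s\|\lesssim\sqrt\eta/\tau+\sqrt\omega\lesssim\sqrt\omega. \tag{B.1}$$

**The conditional branch.** Lemma 2 with $L=1/\tau$ gives
$$\langle\xi(Z_r),a_r(Z_r)\rangle=\langle\xi(Y_r),a_r(Y_r)\rangle+O(\sqrt\tau).$$
The divergence term in $R$ is $O(\eta\tau^{-5/2})$, so $|R|\lesssim\sqrt\tau$. Also, by (B.1),
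$$\langle\xi(Y_r),a_r(Y_r)\rangle=\langle\xi(Y_r),X\rangle=\langle h_s,X\rangle+O(\sqrt\omega)=J(s)+O(\sqrt\omega).$$

**The unconditional branch.** The vector $Z_r$ is the endpoint of a process started at $Y_s$, whose drift is that of $Z$ plus $(Z_s-Y_s)/(r-s)$. By (T2),
$$\mathrm I(c;Z_r\mid Y_s,\Theta)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_r\mid c,Y_s)\,\|\,\mathcal N(Y_s,(r-s)I_d)\big)\lesssim\frac{\eta^2d}{r-s}.$$
Lemma 3 with $V=Z_r$, together with (B.1), gives
$$|\langle\xi(Z_r),b_r(Z_r)\rangle|\lesssim\sqrt\omega+\frac\eta{\sqrt{\tau(r-s)}}.$$
The last term integrates to at most $2\eta\tau$. Combining the two branches,
$$\int_s^{s'}|\Gamma(r)-J(s)|\,dr\lesssim\eta\sqrt\omega. \tag{B.2}$$

Finally, Taylor's formula under an optimal coupling at time $r$ gives
$$|T(r)|\le\|\xi(Y_r)\|\Delta(r)+\Delta(r)^2/2\tau\le\sqrt{J(s)}\,\Delta(r)+O(\eta\sqrt\omega).$$
Integrating $T'=w\Gamma+R$, we obtain
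$$J(s)\Big|\int_s^{s'}w\Big|\le\sqrt{J(s)}\,\big(\Delta(s)+\Delta(s')\big)+O\big(\eta\sqrt{\omega(s)}\big). \tag{B.3}$$

### B.2 Proof of Result 1

By (H), $|\Delta(r)-\Delta(s)|\lesssim\sqrt{|r-s|}$. Together with the monotonicity of $A$ and $G$, this gives the convergent subsequences mentioned in (b).

**(a)** Set $\tau=\varepsilon^{2/7}$ and $\eta=\tau^3\ge\varepsilon$. Discard $[0,4\tau]$ and cut the rest of $[0,S]$ into closed cells of length $\eta$, the last possibly shorter. Discard also the cells in which $w$ changes sign. The discarded parts contribute $O(\tau)$ to the integral.

In each remaining cell that meets $\{\Delta\le\varepsilon\}$, let $s_j$ and $s_j'$ be the first and last points of that set. Between them, $J\le J(s_j)+\omega(s_j)$. By (B.3), the cell contributes $O(\varepsilon+\eta\sqrt{\omega(s_j)})$.

Every point belongs to $O(\tau/\eta)$ of the intervals $[s_j-2\tau,s_j+\tau]$. Since $A+G$ is bounded and monotone,
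$$\sum_j\eta\big[(A+G)(s_j+\tau)-(A+G)(s_j-2\tau)\big]\lesssim\tau.$$
Also $\sum_j\eta\sqrt{\tau/s_j}\lesssim\sqrt\tau$. Cauchy–Schwarz therefore gives $\sum_j\eta\sqrt{\omega(s_j)}\lesssim\sqrt\tau$. The total is $O(\varepsilon/\eta+\sqrt\tau)=O(\varepsilon^{1/7})$.

For the last assertion, let $\varepsilon$ decrease to $\max\Delta$ if this maximum is below one. Otherwise the assertion is immediate.

**(b)** Suppose the limit satisfies $\Delta(s)=0$, and fix $\tau$ and $\eta\le\min(\tau^3,S-s)$. The hypothesis $\Delta(s)\le\eta$ holds eventually along the sequence, so (B.3) passes to the limit with $s'=s+\eta$. Divide by $\eta$, let $\eta\to0$, and then let $\tau\to0$. Continuity of $A$ and $G$ gives $\omega(s)\to0$, which proves (2).

There are countably many discontinuities of $A$, $G$ and $w$. By (2), every other zero of $\Delta$ in $(0,S)$ with $wJ\ne0$ is the left endpoint of an open interval free of zeros. These intervals are disjoint, so there are countably many. ∎

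## C Persistence: proof of Result 2

In this appendix constants may depend on $K$ and $\beta$.

**Step 1: choice of the interval.** Put $s_0=\beta/(4K^2)$. Since $\int_0^SJ\ge2\beta$ and $J\le K^2$, the set
$$\{s\in[s_0,S-2s_0]:J(s)\ge\beta/K\}$$
has measure at least $s_0$. For $\tau\le\min(1,s_0/4)$ we have $\int_{s_0}^S\omega\lesssim\tau$, so this set contains a point $s$ with $\omega(s)\lesssim\tau$.

Apply guidance on $[s,s']$, where $s'=s+\eta$ and $\eta\le\tau^3$. Then $\Delta(s)=T(s)=0$. By (B.2), we can fix $\tau=\tau(K,\beta)$ so that
$$\int_s^{s'}\Gamma\ge\frac{\eta\beta}{2K}\qquad\text{for all }\eta\le\tau^3. \tag{C.1}$$
Write $e=\Delta(S)$, and assume $e\le1$. Until $\eta$ is fixed in Step 3, constants do not depend on it.

**Step 2: separating signal and noise.** On $[s,S]$ and for fixed $c$, the drift $a$ is locally Lipschitz with linear growth. A solution of the unguided equation is thus a fixed function of its initial point and its driving path. The process $Z$ solves that equation with driving path $W+\int w(a-b)$. By (T2), the law of $(c,Z_{[s,S]})$ has relative entropy $O(\bar w^2\eta d)$ with respect to that of $(c,Y_{[s,S]})$.

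Draw $\hat X$ by applying the posterior kernel of $X$ given $(c,Y_S)$ to $(c,Z_S)$. This does not increase the relative entropy. Let $\nu_r=Z_r-r\hat X$. By the chain rule and (T3), for each $r\in[s,S]$ there is $\nu_r'\sim\gamma_r$, independent of $(c,\hat X)$, with
$$\|\nu_r-\nu_r'\|\lesssim|\bar w|\sqrt\eta. \tag{C.2}$$
There is no guidance after $s'$. By the Markov property, $\nu_S-\nu_{s'}$ therefore has law $\gamma_{S-s'}$ and is independent of $(c,\hat X,\nu_{s'})$.

At time $S$ there is a second bound, obtained by an argument in the style of [21]. Let $p$ and $q$ be the densities of $Y_S$ and $Z_S$ given $c$. Both are convolutions with a Gaussian of variance at least $s_0$. Their Fisher informations are thus at most $d/s_0$, and the Hessians of $-\log p$ and $-\log q$ are at most $I_d/s_0$. Taylor's formula under an optimal coupling gives
$$\mathbb E\log\frac{p(Y_S)}{p(Z_S)}+\mathbb E\log\frac{q(Z_S)}{q(Y_S)}\lesssim ed.$$
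The left side equals $\mathbb E[\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)]$. By the chain rule and (T3) again, we may choose $\nu_S'$ with
$$\|\nu_S-\nu_S'\|\lesssim\sqrt e. \tag{C.3}$$

The kernel $y\mapsto(r/S)y+\sqrt{r(1-r/S)}\,\zeta$ contracts $\mathcal W_2$, and maps $\mathcal N(Sx,SI_d)$ to $\mathcal N(rx,rI_d)$. Consequently,
$$\tfrac1d\,\mathbb E\,\mathcal W_2^2\big(\mathrm{Law}(r\hat X+\nu_r'\mid c),\mathrm{Law}(Y_r\mid c)\big)\lesssim e. \tag{C.4}$$
With (C.2), this gives $\Delta(r)\lesssim|\bar w|\sqrt\eta+\sqrt e$.

**Step 3: a lower bound on $|T(s')|$.** Split the integrand of $R$ as
$$\xi\cdot a_r+\tfrac12\operatorname{div}\xi=\big[\xi\cdot y/r-\tfrac12\operatorname{div}\xi\big]+\big[\operatorname{div}\xi-\xi\cdot(y/r-a_r)\big].$$
By Lemma 1, the first bracket contributes $O(\Delta(r))$ to $R(r)$. The second has mean zero at $Y_r$.

To evaluate the second bracket at $Z_r$, draw $X'$ from the time-$r$ posterior at $(c,Z_r)$ and put $\nu=Z_r-rX'$. Its mean is
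$$\mathbb E\big[\operatorname{div}\xi(rX'+\nu)-\xi(rX'+\nu)\cdot\nu/r\big].$$
This vanishes if $\nu$ is replaced by a $\gamma_r$ vector independent of $(c,X')$. As in (C.2), such a replacement moves $\nu$ by $O(|\bar w|\sqrt\eta)$. Hence $|R|\lesssim|\bar w|\sqrt\eta+\sqrt e$ on $[s,s']$.

Using (C.1), we can now fix $\eta=\eta(K,\beta)$ so small that
$$|T(s')|\ge\frac{|\bar w|\eta\beta}{4K}-O(\sqrt e). \tag{C.5}$$

**Step 4: backward uniqueness.** Put $\varphi(x)=f(s'\hat X+x)$. By (C.4),
$$T(s')=\tfrac1d\,\mathbb E\big[\varphi(\nu_{s'})-\varphi(\nu_{s'}')\big]+O(\sqrt e).$$
Let $\rho=s'/S\ge s_0/K$, and let $Q$ be the Ornstein–Uhlenbeck operator
$$Qg(x)=\mathbb E_\zeta\, g\big(\rho x+\sqrt{s'(1-\rho^2)}\,\zeta\big).$$
For an integer $n$, decompose
$$\varphi=Qg+\chi,\qquad g=\sum_{k<n}(1-Q)^k\varphi,\qquad\chi=(1-Q)^n\varphi.$$
The Hessians of $g$ and $\chi$ have operator norm at most $2^n/\tau$.

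The term $Qg$ can be read at the final time. Let $\psi(z)=\mathbb E_\zeta\, g(\rho z+\sqrt{s'(1-\rho)}\,\zeta)$. Then $\psi*\gamma_{S-s'}=Qg$, so by Step 2
$$\mathbb E\big[Qg(\nu_{s'})-Qg(\nu_{s'}')\big]=\mathbb E\big[\psi(\nu_S)-\psi(\nu_S')\big].$$
We have $\|\nabla\psi(\nu_S')\|\le2^n\|\nabla\varphi(\nu_{s'}')\|\lesssim2^n$. Taylor's formula and (C.3) bound this difference by $O(2^n\sqrt e\,d)$.

For $\chi$, condition on $(c,\hat X)$ and expand $\varphi=\sum_k\varphi_k$ into Hermite components under $\gamma_{s'}$. Then $Q\varphi_k=\rho^k\varphi_k$, the gradients $\nabla\varphi_k$ are orthogonal, and
$$\sum_k(k-1)\|\nabla\varphi_k(\nu_{s'}')\|^2=\frac{s'}d\,\mathbb E|\nabla^2\varphi(\nu_{s'}')|_{\rm HS}^2\le\frac{s'}{\tau^2}.$$
Splitting the expansion at degree $\ell$ gives
$$\|\nabla\chi(\nu_{s'}')\|^2\lesssim(1-\rho^\ell)^{2n}+1/\ell.$$
This can be made arbitrarily small by choosing $\ell$ and then $n$, depending only on $K$ and $\beta$. By Taylor's formula and (C.2), we can choose them so that
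$$\tfrac1d\big|\mathbb E[\chi(\nu_{s'})-\chi(\nu_{s'}')]\big|\le\frac{|\bar w|\eta\beta}{8K}+O(\bar w^2).$$

Comparing with (C.5) gives $|\bar w|\lesssim\bar w^2+\sqrt e$. For $|\bar w|\le w_0(K,\beta)$, this forces $e\gtrsim\bar w^2$. ∎

## D The converse and finite networks

### D.1 Proof of Result 3

Let $Y$ solve the unguided equation with the same Brownian motion as $Z$. Then $\delta=Z-Y$ satisfies
$$\delta'=(1+w)\big(a_s(Z)-a_s(Y)\big)-w\big(m_s(Z)-m_s(Y)\big)+wh_s.$$
The map $m_s$ is the gradient of a convex function, and $w\ge0$. Hence $|\delta|'\le(1+K)L|\delta|+K|h_s|$. Grönwall's and Minkowski's inequalities give
$$\|\delta_S\|\le Ke^{(1+K)LS}\int_0^S\sqrt J\le Ke^{(1+K)LS}\sqrt{2S\,I(S)}.$$
This proves the bound and one implication. If $I(S)\ge\beta>0$ along a subsequence, Result 2 with $\bar w=\min(w_0,1)$ proves the other. ∎

### D.2 Proof of Result 4

**(a)** Let $c^1,\dots,c^M$ be the centroids. They are independent, and $X$ is independent of its index. Thus
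$$\mathrm I(X;\Theta)\le\frac1M\sum_\mu\mathrm I(c^\mu;\Theta)\le\frac1M\,\mathrm I(c^1,\dots,c^M;\Theta)\le\frac NM.$$
Since $X\sim\mathcal N(0,I_d)$,
$$d\,I(S)=\mathrm I(X;Y_S)-\mathrm I(\Theta;Y_S)\ge\tfrac d2\log(1+S)-N/M.$$
Side information cannot increase the denoising error, so $J(s)\le1/(1+s)$. The nonnegative function $1/(1+s)-J(s)$ therefore has integral at most $2N/(Md)$. For $E=\{\Delta\le\varepsilon\}$, it follows that
$$\frac{\mathrm{Leb}(E)}{1+S}\le\int_EJ+\frac{2N}{Md}.$$
Now apply Result 1(a).

**(b)** Quantize each coordinate of each centroid with $\lfloor N/(Md)\rfloor$ bits, and denote quantized vectors by tildes. The error $e=X-\tilde X$ can be made to satisfy $\|e\|\to0$. Let $b$ be the exact denoiser of the quantized mixture. It is the gradient of a convex function, so the argument of D.1 gives
$$\max_{s\le S}\Delta(s)\le K\int_0^S\|X-b_s(Y_s)\|\,ds.$$

Put $u_\mu=\tilde c^\mu-\tilde X$. Then $b_s(Y_s)-\tilde X=\sum_\mu p_\mu u_\mu$, where
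$$p_\mu\propto e^{E_\mu},\qquad E_\mu=u_\mu\cdot(B_s+se)-s|u_\mu|^2/2.$$
One of the $E_\mu$ is zero, and $p$ has entropy at most $\log M$. Hence $\sum_\mu p_\mu E_\mu\ge-\log M$. Using $u\cdot e\le|u|^2/8+2|e|^2$, we get
$$\frac s8\sum_\mu p_\mu|u_\mu|^2\le\log M+\max_\mu\big(u_\mu\cdot B_s-s|u_\mu|^2/4\big)+2s|e|^2.$$
Each term $H$ in the maximum satisfies $\mathbb Ee^{H/2}=1$, so the maximum has mean at most $2\log M$. Therefore
$$\|X-b_s(Y_s)\|\le\sqrt{\frac{24\log M}{sd}}+5\|e\|,$$
and the integral of the right side tends to zero. ∎

## E Gaussian mixtures with arbitrary centroids

Here $a_s=c$, and $J=\|c\|^2-G$ is nonincreasing. We use $\Psi$ and $F$ for the unconditional law. Define
$$V(s)=\|Z_s-\mathbb E[Z_s\mid c]\|^2,\qquad C(s)=\langle Z_s-\mathbb E[Z_s\mid c],m_s(Z_s)\rangle.$$
Equation (1) and Itô's formula give $V'=1-2wC$, and
$$\delta_\mu=\sigma^2\int_0^Sw\,\langle c,c-m_s(Z_s)\rangle\,ds,\qquad\delta_{\sigma^2}=\sigma^2(V(S)-S)=-2\sigma^2\int_0^SwC. \tag{E.1}$$

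### E.1 Proof of Result 5

Take $Y_s=sc+W_s$, so that $\|Z_s-Y_s\|\lesssim\varepsilon s$. Put $\kappa=\sqrt\varepsilon/2$. Applying (A.3) with $u=\pm\kappa sc$, and then (A.2),
$$\pm\kappa s\,\langle c,m_s(Z_s)\rangle\le F\big((1\pm\kappa)^2s\big)-F(s)+O(\varepsilon s).$$
Since $F'=G/2$ is nondecreasing,
$$G\big((1-\kappa)^2s\big)-O(\kappa)\le\langle c,m_s(Z_s)\rangle\le G\big((1+\kappa)^2s\big)+O(\kappa).$$
The value $G(s)$ also lies between these bounds, and their integrals over $[0,S]$ differ by $O(\kappa)$. Thus
$$\int_0^S\big|\langle c,c-m_s(Z_s)\rangle-J(s)\big|\,ds\lesssim\sqrt\varepsilon. \tag{E.2}$$

Next take $u=\pm\kappa Y_s$. Scaling $Y_s$ by $1\pm\kappa$ changes the relative entropy in (A.1), divided by $d$, by
$$(\pm2\kappa+\kappa^2)\frac{\|Y_s\|^2}{2s}-\log(1\pm\kappa)=\pm\kappa s\|c\|^2+O(\kappa^2).$$
So (A.3) gives $\langle Y_s,m_s(Z_s)\rangle=s\|c\|^2+O(\sqrt\varepsilon)$. The centered vector $Z_s-\mathbb E[Z_s\mid c]$ is within $O(\varepsilon)$ of $W_s=Y_s-sc$. Hence
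$$C(s)=s\,\langle c,c-m_s(Z_s)\rangle+O(\sqrt\varepsilon).$$
Insert this and (E.2) into (E.1), and use $J\,ds=2\,dI$. ∎

### E.2 Proof of Result 6

Monotonicity of $m_s$ gives $C\ge0$. Centering does not increase Wasserstein distance, so $|\sqrt{V(S)}-\sqrt S|\le\Delta(S)$. Therefore
$$2w\int_0^SC=S-V(S)\lesssim\Delta(S). \tag{E.3}$$

Let $\kappa=\theta\beta$, where $\theta=\theta(K)$ is small. We may assume $\Delta(S)\le\kappa^2$, since otherwise the claim holds. For $r\in[S-\kappa^4,S]$, Hölder continuity then gives $\Delta(r)\lesssim\kappa^2$. Couple $Z_r$ optimally with $Y_r=rc+B_r$, so that
$$C(r)=\langle B_r,m_r(Z_r)\rangle+O(\kappa^2).$$

Expressing entropy through mutual information gives $F(r)=\frac r2\|c\|^2-I(r)$ and
$$\tfrac1d\,\mathrm{KL}\big(\mathrm{Law}(Y_r-\kappa B_r)\,\|\,\gamma_r\big)=\tfrac r2\|c\|^2-I\big(r/(1-\kappa)^2\big)+O(\kappa^2).$$
Apply (A.1) and (A.3) with $u=-\kappa B_r$. Since $J\ge\beta$ on $(0,(1+\beta)S]$ and $1+2\kappa\le(1-\kappa)^{-2}\le1+\beta$,
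$$\kappa\,\langle B_r,m_r(Z_r)\rangle\ge I\big(r/(1-\kappa)^2\big)-I(r)-O(\kappa^2)\ge\kappa r\beta-O(\kappa^2).$$
For $\theta$ small enough, $C(r)\gtrsim\beta$ on an interval of length $\kappa^4$. By (E.3), $\Delta(S)\gtrsim w\beta^5$. ∎
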